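\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\N{\mathcal N}
\def\M{\mathcal M}
\def\L{\mathcal L}
\def\pstar{\mathcal P^*}
\def\one{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Non-Bayesian Social Learning of a Real Parameter: Geometrically Spaced Meetings Produce Wise Crowds, Frequent Meetings Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parasnis, Franceschetti and Touri showed that agents who average their beliefs linearly can learn the truth despite arbitrarily long deadlocks in communication. We ask whether deadlocks can make the agents more accurate. We take the state to be a real parameter of a smooth model, identifiable by each of $n$ agents from her own independent signals, and measure accuracy by the asymptotic variance of the mean of a belief. Suppose that identical agents work alone except for brief meetings, ending at times $t_k$, which average their beliefs uniformly, and that $t_{k+1}/t_k\to\rho$. If $\rho=1$, the estimate formed at a meeting is worth the data of only $2-1/n$ agents. If $\rho=\infty$, it is worth the data of all $n$. For every finite $\rho>1$ it is worth $n/V(\rho)$ agents as first $k$ and then $n$ tend to infinity, where $V$ is an explicit series. We also show that the two-agent barrier holds, on average over time, on all independent random digraphs in Class $\pstar$ that mix in sublinear time and give non-vanishing weight to Bayesian updates.
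\end{abstract}

\section{INTRODUCTION}

People who study the same question usually divide their time between gathering evidence and comparing opinions. Some groups confer every day, while others let their members work apart for long periods. It is natural to expect the former to make better use of what their members know.

A standard model of such a group is that of Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi~\cite{JMST}, in which each agent applies Bayes' rule to her own signal and averages the result with her neighbors' beliefs. Parasnis, Franceschetti and Touri~\cite{PFT} extended it to random digraphs whose connectivity varies aperiodically. Using absolute probability sequences and Class $\pstar$, they gave conditions for learning that allow \emph{deadlocks}, or periods without communication, of unbounded length.

In~\cite{PFT}, a deadlock is an obstacle that learning survives. We ask the opposite question: \emph{can deadlocks make the same agents, using the same rule, more accurate?} To measure accuracy, we keep the update rules and the finite signal spaces of~\cite{PFT} but replace the finite set of states by an interval. We assume that the likelihoods are smooth, that signals are independent across agents, and that each agent could identify the state alone. An estimate is \emph{worth $N$ agents} if its asymptotic variance is that of a Bayesian who sees the signals of $N$ agents. In the spirit of~\cite{GJ}, a crowd is wise if its worth grows without bound with its size.

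Our results are the following.
\begin{enumerate}
\item \textbf{\textit{A Sharp Threshold for the Wisdom of Crowds:}} Let $n$ identical agents average their beliefs uniformly in brief meetings that end at times $t_k$, with $t_{k+1}/t_k\to\rho$. Theorem~\ref{thm:main} shows that the estimate formed at a meeting is worth
\[
2-\frac1n\quad\text{if }\rho=1,\qquad\quad \frac{n}{V(\rho)}\quad\text{if }1<\rho<\infty,\qquad\quad n\quad\text{if }\rho=\infty .
\]
The middle case is a limit in distribution as first $k$ and then $n$ tend to infinity. Thus a large group that meets at times $k^{100}$ is worth fewer than two of its members, whereas one that meets at times $2^k$ is worth a fixed fraction of them (numerically, about $81\%$).
\item \textbf{\textit{A Two-Agent Barrier on Random Digraphs:}} Theorem~\ref{thm:short} treats independent chains in Class $\pstar$ that mix in time $o(t)$ and give non-vanishing weight to Bayesian updates. No stationarity or symmetry is assumed. On average over time, no agent is worth more than $2-1/n$ copies of the best-informed agent.
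\item \textbf{\textit{Concentration without Connectivity:}} Lemma~\ref{lem:conc} shows that these assumptions, with mixing omitted, already place the beliefs within $O(t^{-1/2})$ of the truth, however long the deadlocks last.
\end{enumerate}

\textit{Related works:} For finitely many states, the rate at which linear averaging rejects a false state is studied in~\cite{JMT,KITS}. Scala et al.~\cite{SCMS} explain why this rate does not measure the quality of decisions. For a continuous state, the closest work is that of Wu and Uribe~\cite{WU}, who prove Bernstein--von Mises theorems for \emph{log-linear} averaging. There a log-belief is a weighted sum of log-likelihoods, a representation that the linear rule lacks. Mitra, Richards and Sundaram~\cite{MRS} design a minimum-based rule that tolerates geometrically spaced communication. In our setting that spacing is the cause of an improvement of order $n$.

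Bounds on the value of a large group are known for rational agents who see only each other's actions~\cite{HMST,HST}. They concern error exponents, and arise because actions conceal beliefs. Our agents disclose their entire beliefs. The idea that restricted communication can benefit a group appears in simulations~\cite{Zollman,SCGT} and in experiments with intermittent interaction~\cite{BSL}. We know of no earlier theorem of this kind for the rule of~\cite{JMST}.

Two ingredients of Lemma~\ref{lem:conc} are borrowed: the logarithmic submartingale of~\cite{JMST,PFT}, and the use of square roots of posterior masses, as in Walker~\cite{Walker}. The map $\Phi$ in the proof of Theorem~\ref{thm:main} is a rescaled step of the EM algorithm for a mixing distribution~\cite{Laird}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:chains} describes the networks. Section~\ref{sec:main} states and proves the theorems, Section~\ref{sec:app} applies them, and Section~\ref{sec:conc} lists what remains open.

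\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $A(t:s)=A(t-1)\cdots A(s)$. For a vector $x$, let $\osc(x)=\max_ix_i-\min_ix_i$. For a stochastic matrix $A$, let $\tau(A)$ be the least constant with $\osc(Ax)\le\tau(A)\osc(x)$ for all $x$. The normal law with mean $b$ and variance $v$, and its density, are both written $\N(b,v)$, and $\varphi=\N(0,1)$. For a function $f$ on $\R$, let $\langle f\rangle=\int hf(h)\,dh$ and $\|f\|_{\rm w}=\int(1+|h|)|f(h)|\,dh$. Convergence in distribution is written $\Rightarrow$. The positive constants $c,C$ may change from line to line and do not depend on time.

\section{PROBLEM FORMULATION}\label{sec:model}

\subsection{Signals and Beliefs}

The set of states $\Theta$ is a compact interval with the true state $\theta^*$ in its interior. At time $t\ge1$, agent $i\in[n]$ observes a signal $\omega_{i,t}$ in a finite set $S_i$, drawn from $l_i(\cdot|\theta^*)$. Her belief $\mu_{i,t}$ is a probability density on $\Theta$. Throughout, we assume the following.
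\begin{enumerate}
\item The signals are independent across agents and times.
\item The likelihoods $l_i(o|\cdot)$ are positive and $C^3$ on $\Theta$. The priors $\mu_{i,0}$ are positive and $C^2$.
\item For each $i$, some function $g_i$ on $S_i$ satisfies $\frac{d}{d\theta}\sum_og_i(o)l_i(o|\theta)>0$ on $\Theta$.
\end{enumerate}
For example, the agents may toss coins with a common unknown bias in $[0.1,0.9]$. Let $\xi_{i,t}=\partial_\theta\log l_i(\omega_{i,t}|\theta^*)$ be the score and $I_i=\E\xi_{i,t}^2>0$ the Fisher information. The agents are \emph{identical} if they share one likelihood, and we then write $I$ for $I_i$.

\subsection{The Update Rule}

The forecast and the Bayesian update of agent $j$ are
\[
m_{j,t}(o)=\int_\Theta l_j(o|\theta)\mu_{j,t}(\theta)\,d\theta,\qquad
\mathrm{BU}_{j,t+1}(\theta)=\frac{l_j(\omega_{j,t+1}|\theta)\,\mu_{j,t}(\theta)}{m_{j,t}(\omega_{j,t+1})}.
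\]
A \emph{network} is a sequence of random matrices $(A(t),B(t))$ with $A(t)$ stochastic and $0\le B(t)\le A(t)$. The beliefs evolve by
\begin{equation}\label{eq:rule}
\mu_{i,t+1}=\sum_{j=1}^n\Big[b_{ij}(t)\,\mathrm{BU}_{j,t+1}+\big(a_{ij}(t)-b_{ij}(t)\big)\mu_{j,t}\Big].
\end{equation}
This covers all three rules of~\cite{PFT}. In the original rule, $B(t)$ is the diagonal part of $A(t)$. In inertial learning it is a smaller diagonal matrix. In diffusion and adaptation~\cite{ZS}, $B(t)=A(t)$.

\subsection{The Worth of an Estimate}

The estimate of agent $i$ is $v_{i,t}=\int\theta\mu_{i,t}(\theta)\,d\theta$. If a Bayesian sees the signals of $N$ identical agents, then $\sqrt t$ times the error of her posterior mean converges in distribution to $\N(0,1/(NI))$. We say that any estimate with this limit is \emph{worth $N$ agents}.

\section{Class $\pstar$, Social Power and Deadlocks}\label{sec:chains}

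\begin{definition}[\textbf{Class $\pstar$}~\cite{Touri}]
Deterministic stochastic vectors $\pi(t)$ form an absolute probability sequence for an independent chain $\{A(t)\}$ if $\pi^T(t+1)\E A(t)=\pi^T(t)$ for all $t$. The chain is in Class $\pstar$ if it has such a sequence with entries bounded away from zero.
\end{definition}

Inserting identity matrices into a chain preserves membership in Class $\pstar$, so this class places no limit on deadlocks. We distinguish two regimes.

\begin{definition}[\textbf{Short deadlocks}]
A network has short deadlocks if $\tau(A(t:\lfloor(1-\varepsilon)t\rfloor))\to0$ in probability for every $\varepsilon\in(0,1)$.
\end{definition}

Uniformly strongly connected chains have short deadlocks, since their products contract exponentially. With short deadlocks, $\tau(A(t:s))$ decreases to zero a.s.\ for each $s$. Hence $A(t:s)\to\one\varpi^T(s)$ for random stochastic vectors satisfying $\varpi^T(s+1)A(s)=\varpi^T(s)$. These are the social powers of the realized chain. As Remark~1 of~\cite{PFT} shows, they need not be bounded away from zero even when $\pi(t)$ is. Define
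\begin{equation}\label{eq:weights}
w^T(t)=\varpi^T(t+1)B(t),\quad \alpha_t=\sum_jI_jw_j(t),\quad \kappa_t=\sum_jI_jw_j(t)^2,\quad H_t=\max_jI_j+\sum_{r<t}\kappa_r .
\end{equation}

\begin{definition}[\textbf{Meeting network}]
A network is a meeting network with ratio $\rho\in[1,\infty]$ if every $A(t)$ is doubly stochastic and there are deterministic times $0=t_0\le s_1<t_1\le s_2<\cdots$ such that:
\begin{enumerate}
\item $A(t)$ and $B(t)$ are the identity for $t_{k-1}\le t<s_k$ (the $k$-th deadlock);
\item $A(t_k:s_k)\to\frac1n\one\one^T$ in probability (the $k$-th meeting);
\item $(t_k-s_k)/(t_k-t_{k-1})\to0$ and $t_{k+1}/t_k\to\rho$.
\end{enumerate}
\end{definition}

\begin{example}
A meeting may be one step of the original rule with $A(t)=\frac1n\one\one^T$. It may also be a burst of random pairwise averaging on any connected graph, provided the number of rounds tends to infinity and is negligible compared with the preceding deadlock.
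\end{example}

\section{The Main Results and their Derivation}\label{sec:main}

We make two assumptions about the network.
\begin{enumerate}[I]
\item \textbf{(Independence).} The pairs $(A(t),B(t))$ are independent of one another and of the signals.
\item \textbf{(Class $\pstar$, with attention to evidence).} There are an absolute probability sequence $\{\pi(t)\}$ and a $\beta>0$ such that $\pi^T(t+1)\E B(t)\ge\beta\one^T$ and, almost surely, $B(t)\one\ge\beta\one$ for all $t$.
\end{enumerate}
Assumption II implies $\pi(t)\ge\beta\one$. For diffusion and adaptation it is equivalent to membership in Class $\pstar$. For the other two rules it holds when the chain is in Class $\pstar$ and the $b_{ii}(t)$ are bounded away from zero.

For $1<\rho<\infty$, put
\[
\lambda=\rho^{-1/2},\qquad\sigma=\sqrt{1-\lambda^2},\qquad\eta=\frac{\sigma}{1+\sigma},
\]
and define
\begin{equation}\label{eq:V}
W_0(y)=y,\qquad W_{k+1}(y)=e^{-\eta\sigma^2y^2/2}\big[W_k(\lambda y)-W_k(\lambda\eta y)\big],\qquad
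V(\rho)=\sum_{k\ge0}\sum_{m\ge1}\frac{W_k^{(m)}(0)^2}{m!}.
\end{equation}

\begin{theorem}\label{thm:main}
Let identical agents follow~\eqref{eq:rule} on a meeting network with ratio $\rho$ that satisfies Assumptions I and II. The following hold for every agent $i$.
\begin{enumerate}[(i)]
\item If $\rho=1$, then $\sqrt{It}\,(v_{i,t}-\theta^*)\Rightarrow\N\big(0,(2-1/n)^{-1}\big)$ as $t\to\infty$.
\item If $\rho=\infty$, then $\sqrt{nIt_k}\,(v_{i,t_k}-\theta^*)\Rightarrow\N(0,1)$ as $k\to\infty$.
\item Fix $\rho\in(1,\infty)$ and take any such network for each $n$ (the priors and $\beta$ may depend on $n$). Then, with $d_L$ the L\'evy metric,
\[
\lim_{n\to\infty}\ \limsup_{k\to\infty}\ d_L\Big(\text{\rm law of }\sqrt{nIt_k}\,(v_{i,t_k}-\theta^*),\ \N(0,V(\rho))\Big)=0,
\]
and
\begin{equation}\label{eq:Vbounds}
\frac{1+\sigma}{2\sigma}\le V(\rho)\le\frac{1+\sigma}{2\sigma}+\frac{100}{\rho}.
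\end{equation}
\end{enumerate}
\end{theorem}

By~\eqref{eq:Vbounds}, the efficiency $1/V(\rho)$ is asymptotic to $2\sqrt{\rho-1}$ as $\rho\downarrow1$ and tends to $1$ as $\rho\to\infty$. Summing the series numerically gives $V(2)\approx1.23$. Parts (ii) and (iii) concern the beliefs held at the end of a meeting. We make no claim about an individual's accuracy in the middle of a long deadlock.

The barrier in part (i) is not special to meetings.

\begin{theorem}\label{thm:short}
Suppose that Assumptions I and II hold and that the network has short deadlocks. The following hold for all agents $i,j$.
\begin{enumerate}[(i)]
\item Both $\sqrt t\,(v_{i,t}-v_{j,t})$ and $\|\mu_{i,t}-\N(v_{i,t},1/H_t)\|_{L^1}$ tend to zero in probability.
\item $\displaystyle\liminf_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\E(v_{i,t}-\theta^*)^2\ge\frac1{(2-1/n)\max_jI_j}$.
\item If $\frac1t\sum_{r<t}\alpha_r$ and $\frac1t\sum_{r<t}\kappa_r$ converge in probability to constants $\alpha$ and $\kappa$, then $\sqrt t\,(v_{i,t}-\theta^*)\Rightarrow\N\big(0,(2\alpha-\kappa)^{-1}\big)$.
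\end{enumerate}
\end{theorem}

The mechanism is visible in the width of the beliefs. Averaging beliefs that disagree makes them wider. When $\rho=1$, the variance of a belief settles near $n/(It)$, which is $n$ times that of a lone Bayesian. So wide a belief yields quickly to new evidence, and~\eqref{eq:recency} below shows that the signals of time $r$ receive weight proportional to $(r/t)^{n-1}$. The group has $n$ times as much data but remembers only about a fraction $2/n$ of its past. When $\rho>1$, the pooled belief has variance $O(1/t)$ with a constant independent of $n$, and the memory of the group no longer shrinks as the group grows.

\subsection*{Using Absolute Probability Sequences to Localize the Beliefs}

From now on, translate $\Theta$ so that $\theta^*=0$, and let $Q_t=t\max_i\int u^2\mu_{i,t}(u)\,du$. Lemma~\ref{lem:reg} in the appendix gives an $a_0>0$ such that, on every sample path and for $t\ge1$,
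\begin{equation}\label{eq:reg}
\mu_{i,t}(u)\le C\sqrt t\quad\text{and}\quad|\mu_{i,t}'(u)|\le Ct\quad\text{for }|u|\le a_0,\qquad\quad
\log\frac{\sqrt t}{\mu_{i,t}(0)}\le C(1+Q_t).
\end{equation}

\noindent\textbf{\textit{1) Concentration at the Parametric Rate:}} We show that beliefs concentrate unless forecasts are poor, while poor forecasts raise the belief in the truth.

\begin{lemma}\label{lem:conc}
Under Assumptions I and II, $\sup_T\E\max_{\delta T\le t\le T}Q_t<\infty$ for every $\delta\in(0,1]$.
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by the signals up to time $t$ and the matrices before time $t$. Put
\[
e_{j,t}=\|m_{j,t}-l_j(\cdot|0)\|_1,\qquad\Gamma_{s,t}=\sum_{r=s}^{t-1}\sum_je_{j,r}^2,\qquad L_t=\E\sum_i\pi_i(t)\log\mu_{i,t}(0).
\]
By concavity,
\[
\log\mu_{i,t+1}(0)\ge\sum_ja_{ij}(t)\log\mu_{j,t}(0)+\sum_jb_{ij}(t)\log\frac{l_j(\omega_{j,t+1}|0)}{m_{j,t}(\omega_{j,t+1})}.
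\]
Multiply by $\pi_i(t+1)$, sum over $i$, and take expectations. Assumptions I and II and Pinsker's inequality give
\begin{equation}\label{eq:regret}
L_t-L_s\ge\tfrac\beta2\,\E\Gamma_{s,t}\qquad(s\le t).
\end{equation}

Next let $u_0>0$, let $J$ be $\Theta\cap[u_0,\infty)$ or $\Theta\cap(-\infty,-u_0]$, and suppose that $J$ has positive length. Put $y_t=\sum_i\pi_i(t)\mu_{i,t}(J)$. Let $m^J_{j,t}$ be the forecast made by $\mu_{j,t}$ conditioned on $J$. The statistic $g_j$ shows that $\|m^J_{j,t}-l_j(\cdot|0)\|_1\ge cu_0$. The function $z_j=m^J_{j,t}/m_{j,t}-1$ on $S_j$ is bounded and has mean zero under $m_{j,t}$, so its range has length at least $\|z_j\|_\infty$. Under the true law of the signal, therefore,
\[
|\E z_j|\le e_{j,t}\|z_j\|_\infty,\qquad\Var z_j\ge c\|z_j\|_\infty^2,\qquad\|z_j\|_\infty\ge cu_0-e_{j,t}.
\]
The average of $y_{t+1}/y_t$ over $(A(t),B(t))$ is $1+\sum_jq_jz_j(\omega_{j,t+1})$, where $q_j=(\pi^T(t+1)\E B(t))_j\,\mu_{j,t}(J)/y_t$ and $\beta\le\sum_jq_j\le1$. Use Jensen's inequality, the bound $\sqrt{1+x}\le1+x/2-cx^2$ on $[-1,C]$, and the independence of the signals. Since $\sum_jq_j^2\ge\beta^2/n$, we get
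\[
\E\big[\sqrt{y_{t+1}/y_t}\mid\mathcal F_t\big]\le1+\sum_j\big(e_{j,t}q_j\|z_j\|_\infty-cq_j^2\|z_j\|_\infty^2\big)\le\exp\Big(C\sum_je_{j,t}^2-cu_0^2\Big).
\]
Thus $\sqrt{y_t}\exp(cu_0^2(t-s)-C\Gamma_{s,t})$, $t\ge s$, is a nonnegative supermartingale that starts at or below $1$. Take $u_0=k/\sqrt s$ for $k=1,2,\dots$, and let $\Lambda_s\ge1$ be the least number such that these supermartingales never exceed $k^2\Lambda_s$. The maximal inequality and a union bound give $\P(\Lambda_s>x)\le4/x$. For $t\ge2s$ we have
\[
\mu_{i,t}\big(\{|u|\ge k/\sqrt s\}\big)\le\min\big\{1,\ C\Lambda_s^2k^4e^{C\Gamma_{s,t}-ck^2}\big\}.
\]
Multiplying by $2k+1$ and summing gives
\begin{equation}\label{eq:Q}
Q_t\le C\,(t/s)\,(1+\log\Lambda_s+\Gamma_{s,t})\qquad(t\ge2s).
\end{equation}

Finally, let $D_t=\frac12\log t-L_t$, which is bounded below by~\eqref{eq:reg}. Combining \eqref{eq:reg}, \eqref{eq:Q} and~\eqref{eq:regret} yields $D_{2s}\le C+C_1(D_s-D_{2s})$ for a constant $C_1>0$. Hence $D_{2s}\le(C+C_1D_s)/(1+C_1)$, so $D_t$ is bounded along the powers of two. As $L_t$ is nondecreasing, $D_t$ is bounded for all $t$. Now~\eqref{eq:regret} gives $\E\Gamma_{s,t}\le C(1+\log(t/s))$, and the lemma follows from~\eqref{eq:Q} with $s=\lfloor\delta T/2\rfloor$.
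\end{proof}

\noindent\textbf{\textit{2) Rescaled Beliefs:}} For $\delta T\le t\le T$, let $f_{i,t}(h)=T^{-1/2}\mu_{i,t}(h/\sqrt T)$, extended by zero, and let $f_t(h)$ be the vector with these entries. By~\eqref{eq:reg} and Lemma~\ref{lem:conc}:
\begin{quote}
(T) The densities $f_{i,t}$ are uniformly bounded and uniformly Lipschitz on $|h|\le a_0\sqrt T$, their second moments are bounded in expectation, and $\log f_{i,t}(0)=O_P(1)$.
\end{quote}
By the Arzel\`a--Ascoli theorem, they are tight for $\|\cdot\|_{\rm w}$ as $T\to\infty$. Moreover, if two such families of densities differ by $o_P(1)$ at every rational $h$, then they do so locally uniformly and in $\|\cdot\|_{\rm w}$. Tightness also means that a locally uniform approximation of $f_{i,t}(h)/f_{i,t}(0)$ determines the normalizing constant.

\subsection*{Proof of Theorem~\ref{thm:main}}

\textit{Proof of (i):} We use Theorem~\ref{thm:short}, whose proof does not depend on this one. If $\rho=1$, then $[(1-\varepsilon)t,t]$ contains an entire meeting for large $t$, so the deadlocks are short. Double stochasticity gives $\varpi(t)=\one/n$. Hence $w(t)=\one/n$ during the deadlocks, which have density one. Apply Theorem~\ref{thm:short}(iii) with $\alpha=I$ and $\kappa=I/n$.

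\medskip
\noindent\textit{Proof of (ii):} We begin with observations valid for all $\rho\in(1,\infty]$, where $\sigma=1$ if $\rho=\infty$. Rescale $\Theta$ so that $I=1$. Let
\[
x_{j,k}=(s_k-t_{k-1})^{-1/2}\sum_{t_{k-1}<r\le s_k}\xi_{j,r}.
\]
These variables are independent and asymptotically standard normal. Take $T=t_k$, and note that $(s_k-t_{k-1})/T\to\sigma^2$. Agent $j$ is Bayesian during the deadlock, so a Taylor expansion of her log-likelihood gives, locally uniformly in $h$,
\begin{equation}\label{eq:LAN}
\frac{f_{j,s_k}(h)}{f_{j,s_k}(0)}=\frac{\mu_{j,t_{k-1}}(h/\sqrt{t_k})}{\mu_{j,t_{k-1}}(0)}\exp\Big(\sigma hx_{j,k}-\frac{\sigma^2h^2}2+o_P(1)\Big).
\end{equation}
The meeting lasts $o(T)$ steps. By Lemma~\ref{lem:prod}(i) and (T), for every $i$,
\begin{equation}\label{eq:meet}
\Big\|f_{i,t_k}-\frac1n\sum_jf_{j,s_k}\Big\|_{\rm w}=o_P(1).
\end{equation}
If $\rho=\infty$, the ratio on the right of~\eqref{eq:LAN} is $1+O_P(\sqrt{t_{k-1}/t_k})$ by~\eqref{eq:reg} and Lemma~\ref{lem:conc}. Thus $\|f_{j,s_k}-\N(x_{j,k},1)\|_{\rm w}=o_P(1)$ and $\sqrt{t_k}\,v_{i,t_k}=\frac1n\sum_jx_{j,k}+o_P(1)$. This proves (ii).

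\medskip
\noindent\textit{Proof of (iii):} We first let $k\to\infty$, obtaining a Markov chain on Gaussian mixtures. We then show that for large $n$ this chain stays near a fixed point, and compute its fluctuations there.

\subsubsection*{Step 1: The Limit Process}

For a density $p$ on $\R$, define
\[
m_p(x)=\int\lambda p(\lambda h)\varphi(x-\sigma h)\,dh,\qquad\Psi(p,x)(h)=\frac{\lambda p(\lambda h)\varphi(x-\sigma h)}{m_p(x)}.
\]
Let $\M$ be the set of densities $\nu*\varphi$, with $\nu$ a probability measure. It is closed in $L^1$, and $\Psi(\cdot,x)$ preserves it because $\Psi(\N(z,1),x)=\N(\lambda z+\sigma x,1)$. Call $(p_r)_{r\in\mathbb Z}$ an \emph{$n$-agent limit process} if $p_r\in\M$, $\sup_r\E\int h^2p_r<\infty$, and
\begin{equation}\label{eq:chain}
p_{r+1}=\frac1n\sum_{j=1}^n\Psi(p_r,x_{j,r+1}),
\end{equation}
where $x_{1,r+1},\dots,x_{n,r+1}$ are independent standard normal variables, independent of everything up to time $r$.

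Fix $n$ and let $\tilde p_k(h)=t_k^{-1/2}\mu_{1,t_k}(h/\sqrt{t_k})$. By \eqref{eq:LAN}, \eqref{eq:meet} and (T), the $\tilde p_k$ satisfy~\eqref{eq:chain} up to $o_P(1)$ in $\|\cdot\|_{\rm w}$. The map $\Psi$ is continuous for this norm. By tightness, every subsequence of $k$ has a further subsequence along which $(\tilde p_{k+r},x_{\cdot,k+r})_{r\in\mathbb Z}$ converges in distribution to a solution of~\eqref{eq:chain}. The limit has the required independence and inherits (T), uniformly in $r$.

To see that $p_0\in\M$, iterate~\eqref{eq:chain} $N$ times. This writes $p_0$ as a mixture of densities proportional to
\[
\frac{p_{-N}(\lambda^Nh)}{p_{-N}(0)}\exp\Big(hz-\frac{(1-\lambda^{2N})h^2}2\Big),\qquad|z|\le\sigma\sum_{i\ge0}\lambda^i\max_j|x_{j,-i}|<\infty .
\]
The first factor differs from $1$ by at most $C\lambda^N|h|/p_{-N}(0)$. Letting $N\to\infty$ shows that $p_0$ is at $L^1$-distance zero from $\M$. The same argument applies to every $p_r$.

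Along the subsequence, $\sqrt{t_k}\,v_{i,t_k}\Rightarrow\langle p_0\rangle$. It therefore suffices to prove that, for any choice of $n$-agent limit processes,
\begin{equation}\label{eq:goal}
\sqrt n\,\langle p_0\rangle\Rightarrow\N(0,V(\rho))\qquad(n\to\infty).
\end{equation}
In Steps 2--5, all constants depend only on $\rho$.

\subsubsection*{Step 2: A Moment Bound Independent of $n$}

For $p\in\M$, let $D(p)=\log(\varphi(0)/p(0))$. This functional is convex, and $0\le D(p)\le\frac12\int h^2p$ by Jensen's inequality. The relative entropy of $\Psi(p,x)$ with respect to $\lambda p(\lambda\,\cdot)$ is nonnegative, which means that
\[
\int\Big(\frac{\sigma^2h^2}2-\sigma hx\Big)\Psi(p,x)(h)\,dh\le\log\frac{\varphi(x)}{m_p(x)}=\log\frac1\lambda+D(p)-D(\Psi(p,x)).
\]
Since $\sigma hx\le\sigma^2h^2/4+x^2$, it follows that
\begin{equation}\label{eq:gibbs}
\int h^2\Psi(p,x)\le\frac4{\sigma^2}\Big(x^2+\log\frac1\lambda+D(p)-D(\Psi(p,x))\Big).
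\end{equation}
Put $d_r=\E D(p_r)$. Averaging over the agents and using convexity gives
\[
2d_{r+1}\le\E\int h^2p_{r+1}\le C+\frac4{\sigma^2}(d_r-d_{r+1}).
\]
Thus $(2+4/\sigma^2)d_{r+1}\le C+(4/\sigma^2)d_r$. As $\sup_rd_r$ is finite, it is at most $C/2$. Hence $\sup_r\E\int h^2p_r$ is bounded independently of $n$.

\subsubsection*{Step 3: Convergence to a Gaussian Fixed Point}

Let $\Phi(p)=\int\Psi(p,x)\varphi(x)\,dx$ and $p_*=\N(0,1/\eta)$. Since $\lambda^2\eta+\sigma^2=\sigma$, direct computation gives
\[
\Psi(p_*,x)=\N(x,1/\sigma),\qquad m_*:=m_{p_*}=\N\big(0,1/(1-\sigma)\big),\qquad\Phi(p_*)=p_* .
\]
Write $\|\cdot\|$ for the norm of the Sobolev space $H^1(\R)$. We claim that
\begin{equation}\label{eq:lln}
\sup_r\P(\|p_r-p_*\|>\varepsilon)\to0\quad\text{as }n\to\infty,\text{ for every }\varepsilon>0.
\end{equation}
The set $\M$ is bounded in the Hilbert space $H^1$, so
\begin{equation}\label{eq:noise}
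\E\|p_{r+1}-\Phi(p_r)\|^2\le C/n .
\end{equation}
On $\M$, convergence in $H^1$, convergence in $L^1$ and weak convergence of $\nu$ are equivalent, by Fourier transforms and Scheff\'e's lemma. Hence $\Phi$ is continuous and the sets $\{p\in\M:\int h^2p\le R\}$ are compact. By Step 2 and~\eqref{eq:noise}, the processes are tight as $n\to\infty$, and every limit point satisfies $p_{r+1}=\Phi(p_r)$ for all $r\in\mathbb Z$. By Fatou's lemma, it also satisfies $\liminf_{r\to-\infty}\int h^2p_r<\infty$ a.s. We show that these two properties force $p_r\equiv p_*$. This proves~\eqref{eq:lln}, because a shift of a limit process is a limit process.

We use the following fact: a density $e^{-U}$ on $\R$ with $0<a\le U''\le b\le\infty$ has variance in $[1/b,1/a]$. The lower bound is the Cram\'er--Rao inequality, and the upper bound is the Brascamp--Lieb inequality~\cite{BL}.

Let $G_r=\log(m_{p_r}/\varphi)$. Then $G_r''(x)$ is $\sigma^2$ times the variance of $\Psi(p_r,x)$, and
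\[
p_{r+1}(h)=\lambda p_r(\lambda h)\,e^{-\sigma^2h^2/2}\int e^{\sigma hx-G_r(x)}\varphi(x)\,dx .
\]
Let $v_r(h)$ be the variance of the density in $x$ proportional to this integrand. Since $G_r$ is convex, $0\le v_r\le1$. The curvatures $K_r=-(\log p_r)''$ satisfy
\[
K_{r+1}(h)=\lambda^2K_r(\lambda h)+\sigma^2(1-v_r(h)).
\]
Iterating backwards $N$ times from $K_r(h)$ leaves the remainder $\lambda^{2N}K_{r-N}(\lambda^Nh)$. This tends to zero along a subsequence, since a density in $\M$ has bounded derivatives and is bounded below on $[-1,1]$ in terms of its second moment. As $\sum_{i\ge0}\sigma^2\lambda^{2i}=1$, each $K_r(h)$ is therefore a convex combination of values of the functions $1-v_q$.

Let $K^-,K^+\in[0,1]$ be the infimum and supremum of $K_r(h)$ over all $r$ and $h$. The curvature of $\Psi(p_r,x)$ lies between $\lambda^2K^-+\sigma^2$ and $\lambda^2K^++\sigma^2$. Applying the variance bounds twice gives
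\[
\frac{\sigma^2}{\lambda^2K^++\sigma^2}\le G_r''\le\frac{\sigma^2}{\lambda^2K^-+\sigma^2},\qquad
\frac{\sigma^2}{\lambda^2K^++2\sigma^2}\le1-v_r\le\frac{\sigma^2}{\lambda^2K^-+2\sigma^2}.
\]
Consequently
\[
K^+(\lambda^2K^-+2\sigma^2)\le\sigma^2\le K^-(\lambda^2K^++2\sigma^2).
\]
This forces $K^+=K^-$, and the common value is the positive root $\eta$ of $\lambda^2K^2+2\sigma^2K=\sigma^2$. So $p_r=\N(b_r,1/\eta)$, and then $b_{r+1}=\lambda(1-\eta)b_r$. Since $b_r$ is bounded along a sequence $r\to-\infty$, every $b_r$ is zero.

\subsubsection*{Step 4: Stability of the Fixed Point}

Extend $m_f$ linearly to $f\in H^1$, and define
\[
\L_xf=\frac{\lambda f(\lambda\,\cdot)\,\varphi(x-\sigma\,\cdot)-m_f(x)\Psi(p_*,x)}{m_*(x)},\qquad\L f=\int\L_xf\;\varphi(x)\,dx .
\]
Write $\|\cdot\|_+=\|\cdot\|+\|\cdot\|_{\rm w}$ and $\epsilon_x=\|f\|/m_*(x)$. Since $\|f\|_\infty\le\|f\|$, we have $|m_f(x)|/m_*(x)\le C\epsilon_x$ and $\|\L_xf\|_+\le C(1+|x|)\epsilon_x$.

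Let $p=p_*+f\in\M$ with $\|f\|\le p_*(0)/2$, and put $\Delta_x=\Psi(p,x)-\Psi(p_*,x)$. Then $D(p)\le C$, so~\eqref{eq:gibbs} gives $\|\Delta_x\|_+\le C(1+|x|)$. The identity $(1+m_f(x)/m_*(x))\Delta_x=\L_xf$ now yields
\[
\|\Delta_x\|_+\le C(1+|x|)\min\{1,\epsilon_x\},\qquad\|\Delta_x-\L_xf\|_+\le C(1+|x|)\epsilon_x^{1+\sigma}.
\]
The function $\varphi\,m_*^{-1-\sigma}$ is a multiple of $e^{-\sigma^2x^2/2}$, so we may integrate these bounds:
\begin{equation}\label{eq:lin}
\|\Phi(p)-p_*-\L f\|_+\le C\|f\|^{1+\sigma},\qquad\int\|\Delta_x\|_+^2\,\varphi(x)\,dx\le C\|f\| .
\end{equation}
Likewise, $\|\L f\|_+\le C\|f\|$ for all $f\in H^1$.

We claim that $\L$ has spectral radius less than $1$ on $H^1$. The second term in its definition is a norm-convergent integral of rank-one operators, and so is compact. Because $\Phi(p_*)=p_*$, the first term is $f\mapsto g\,f(\lambda\,\cdot)$ with $g(h)=p_*(h)/p_*(\lambda h)=e^{-\eta\sigma^2h^2/2}$. The maps $f\mapsto gf(\lambda\,\cdot)$ and $f\mapsto g'f(\lambda\,\cdot)$ are compact from $H^1$ to $L^2$, while $\|\lambda gf'(\lambda\,\cdot)\|_{L^2}\le\sqrt\lambda\,\|f\|$. Identifying $H^1$ with a closed subspace of $L^2\oplus L^2$ and projecting onto it, we see that $\L$ is a compact operator plus an operator of norm at most $\sqrt\lambda<1$. Its spectrum in $\{|z|\ge1\}$ thus consists of finitely many isolated eigenvalues, with a spectral projection of finite rank.

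A Gaussian integration gives $\varphi(x)m_f(x)/m_*(x)=e^{-\eta\sigma^2y^2/2}\varphi(x-\lambda\eta y)$ for $f=p_*(\cdot-y)$. Therefore
\begin{equation}\label{eq:shift}
\L\,p_*(\cdot-y)=e^{-\eta\sigma^2y^2/2}\big[p_*(\cdot-\lambda y)-p_*(\cdot-\lambda\eta y)\big].
\end{equation}
Differentiating at $y=0$ shows that $\L$ acts triangularly on $p_*,p_*',p_*'',\dots$, with diagonal entries $\lambda^d(1-\eta^d)\in[0,1)$. So $\L^kf\to0$ for every $f$ in the span of these functions, and the spectral projection vanishes on that span. The span is dense in $H^1$, so the projection is zero. This proves the claim.

Choose an equivalent norm $\|\cdot\|_*$ in which $\L$ is a strict contraction. By~\eqref{eq:lin}, there are $b<1$ and $\varepsilon>0$ such that $\|\L\|_*\le b$ and
\begin{equation}\label{eq:contract}
\|\Phi(p)-p_*\|_*\le b\|p-p_*\|_*\qquad\text{for }p\in\M\text{ with }\|p-p_*\|_*\le\varepsilon .
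\end{equation}

\subsubsection*{Step 5: Fluctuations}

Let $R=\lceil\log^2n\rceil$. By~\eqref{eq:lln} and~\eqref{eq:noise}, with probability tending to one we have $\|p_{r-R}-p_*\|_*\le\varepsilon$, and each of the next $R$ errors $p_{q+1}-\Phi(p_q)$ has $\|\cdot\|_*$-norm at most $(1-b)\varepsilon$. On this event the process stays in the ball where~\eqref{eq:contract} holds, so
\[
\|p_r-p_*\|_*\le b^R\varepsilon+\sum_{i<R}b^i\,\|p_{r-i}-\Phi(p_{r-i-1})\|_* .
\]
Thus $\|p_r-p_*\|=O_P(n^{-1/2})$, uniformly in $r$.

Put $Z_r=\frac1n\sum_j\Psi(p_*,x_{j,r})-p_*$. Given the past, $p_{r+1}-p_*-Z_{r+1}$ is an average of $n$ independent copies of $\Delta_x$, formed with $p=p_r$. Its conditional mean and variance are controlled by~\eqref{eq:lin}, which gives
\[
p_{r+1}-p_*=\L(p_r-p_*)+Z_{r+1}+o_P(n^{-1/2}),
\]
both in $H^1$ and after applying $\langle\cdot\rangle$. Also $|\langle\L^kf\rangle|\le Cb^k\|f\|$ for $k\ge1$. Define $u_k(x)=\langle\L^k(\Psi(p_*,x)-p_*)\rangle$, so that $u_0(x)=x$ and $|u_k|\le Cb^k$ for $k\ge1$. For each fixed $N\ge1$,
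\[
\sqrt n\,\langle p_0\rangle=\sum_{k<N}\frac1{\sqrt n}\sum_ju_k(x_{j,-k})+\sqrt n\,\langle\L^N(p_{-N}-p_*)\rangle+o_P(1).
\]
The variables $u_k(x_{j,-k})$ are independent and centered, and the middle term is $O_P(b^N)$. Letting $n\to\infty$ and then $N\to\infty$ gives a centered normal limit with variance $\sum_k\int u_k^2\varphi$.

It remains to identify this variance. We have $\int\Psi(p_*,x)\varphi(x-y)\,dx=p_*(\cdot-y)$ and $\L p_*=0$. Comparing~\eqref{eq:shift} with~\eqref{eq:V} then gives $\int u_k(x)\varphi(x-y)\,dx=W_k(y)$. So $W_k^{(m)}(0)$ is the inner product in $L^2(\varphi)$ of $u_k$ with the $m$-th Hermite polynomial, whose squared norm is $m!$. By Parseval's identity the variance is $V(\rho)$. This proves~\eqref{eq:goal}. The bounds~\eqref{eq:Vbounds} are Lemma~\ref{lem:V}.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:short}}

Assumption II gives $\beta\le\sum_jw_j(t)\le1$. Hence $c\le\kappa_t\le\alpha_t\le H_0$ and $ct\le H_t\le Ct$ for $t\ge1$. Define
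\[
\zeta_{r+1}=\sum_jw_j(r)\xi_{j,r+1},\qquad
Y_{s,t}=\sum_{r=s}^{t-1}\Big[\zeta_{r+1}-\sum_jI_jw_j(r)(1-w_j(r))v_{j,r}\Big],\qquad\bar f_s=\varpi^T(s)f_s .
\]
Fix $\delta\in(0,1)$, let $s=\lceil\delta T\rceil$, and let $t\le T$ satisfy $\liminf(t-s)/T>0$. Lemma~\ref{lem:prod}(ii) provides $\Pi(h)>0$, with $\log\Pi(h)=O_P(1)$, such that for each $h$
\begin{equation}\label{eq:exp}
f_{i,t}(h)=\bar f_s(h)\Pi(h)+o_P(1),\qquad
\log\frac{\Pi(h)}{\Pi(0)}=\frac{hY_{s,t}}{\sqrt T}-\frac{h^2(H_t-H_s)}{2T}+o_P(1).
\end{equation}

\subsubsection*{The Shape of the Beliefs}

Take $t=T$. By~\eqref{eq:reg} and Lemma~\ref{lem:conc}, $\bar f_s(h)/\bar f_s(0)=1+O_P(\sqrt\delta)$, uniformly in $\delta$. Also $H_s/T\le C\delta$. Letting $\delta$ tend to zero slowly enough with $T$, we obtain random variables $Y_T$ such that, for all $i$ and all rational $h$,
\[
\log\frac{f_{i,T}(h)}{f_{i,T}(0)}=hY_T-\frac{h^2H_T}{2T}+o_P(1).
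\]
By (T), the left side is bounded above in probability, so taking $h=\pm1$ shows that $Y_T=O_P(1)$. By (T) again, the approximation is locally uniform and $\|f_{i,T}-\N(TY_T/H_T,\,T/H_T)\|_{\rm w}=o_P(1)$. In particular $\sqrt T\,v_{i,T}=TY_T/H_T+o_P(1)$ for every $i$. This proves (i).

\subsubsection*{A Linear Recursion for the Estimates}

Let $U_t=H_tv_{1,t}$. The preceding result, applied at time $r\in\{s,t\}$, says that
\[
\log\frac{f_{i,r}(h)}{f_{i,r}(0)}=\frac{hU_r}{\sqrt T}-\frac{h^2H_r}{2T}+o_P(1).
\]
The same then holds for $\bar f_s$, and~\eqref{eq:exp} gives $U_t-U_s=Y_{s,t}+o_P(\sqrt T)$. By (i) and Lemma~\ref{lem:conc}, $\E|v_{j,r}-v_{1,r}|=o(r^{-1/2})$, so we may replace $v_{j,r}$ by $U_r/H_r$ in $Y_{s,t}$. Put $c_r=(\alpha_r-\kappa_r)/H_r$, so that $0\le c_r\le\min\{1,C/r\}$, and let
\[
R_t=U_t-U_s-\sum_{r=s}^{t-1}(\zeta_{r+1}-c_rU_r).
\]
We have shown that $R_t=o_P(\sqrt T)$ whenever $\liminf(t-s)/T>0$. For fixed $\delta$, Lemma~\ref{lem:conc} gives $\E R_t^2=O(T)$ uniformly in $s\le t\le T$. Hence $\E|R_T|+\sum_{r=s}^{T-1}\E[c_r|R_r|]=o(\sqrt T)$.

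Define $\hat U_0=0$ and $\hat U_{t+1}=(1-c_t)\hat U_t+\zeta_{t+1}$. Given the network, the $\zeta_{t+1}$ are independent, centered and bounded, with variances $\kappa_t$. The difference $X_t=U_t-\hat U_t-R_t$ satisfies $X_{t+1}=(1-c_t)X_t-c_tR_t$. Therefore
\[
\E|U_T-\hat U_T|\le\E|U_s-\hat U_s|+o(\sqrt T)\le C\sqrt{\delta T}+o(\sqrt T),
\]
with $C$ independent of $\delta$. Writing $\hat v_t=\hat U_t/H_t$, we conclude that
\begin{equation}\label{eq:SA}
v_{i,t}=\hat v_t+o_P(t^{-1/2}),\qquad\hat v_{t+1}=\hat v_t+\frac{\zeta_{t+1}-\alpha_t\hat v_t}{H_{t+1}} .
\end{equation}

\subsubsection*{The Two-Agent Barrier}

Let $e_t$ be the conditional expectation of $\hat v_t^2$ given the network. The conditional variance of $\hat U_t$ is at most $H_t$, so $H_te_t\le1$. By~\eqref{eq:SA},
\[
H_{t+1}e_{t+1}=\frac{(H_{t+1}-\alpha_t)^2e_t+\kappa_t}{H_{t+1}}\ge H_te_t-(2\alpha_t-\kappa_t)e_t+\frac{\kappa_t}{H_{t+1}} .
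\]
Summing gives $\sum_{t<T}(2\alpha_t-\kappa_t)e_t\ge\log T-C$. Since $\sum_jw_j(t)\le1$, the Cauchy--Schwarz inequality gives
\[
2\alpha_t-\kappa_t=\sum_jI_jw_j(t)(2-w_j(t))\le(2-1/n)\max_jI_j .
\]
So the bound in (ii) holds for $\hat v_t$. Finally, $\E\hat U_t^4\le Ct^2$, so $t\hat v_t^2$ is uniformly integrable. Truncation and~\eqref{eq:SA} then give $\E v_{i,t}^2\ge\E\hat v_t^2-o(1/t)$. This proves (ii).

\subsubsection*{Asymptotic Normality}

Under the hypothesis of (iii), let $\gamma=\alpha/\kappa\ge1$. The partial sums of $\alpha_r$ and $\kappa_r$ are monotone, so their convergence is uniform over $[\delta T,T]$, in probability. Summation by parts gives $\prod_{q=r+1}^{T-1}(1-c_q)=(r/T)^{\gamma-1}+o_P(1)$ uniformly for $\delta T\le r<T$. These products lie in $[0,1]$ and depend only on the network. Computing conditional variances and letting $\delta\to0$, we obtain
\begin{equation}\label{eq:recency}
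v_{i,T}=\frac1{\kappa T}\sum_{r=1}^{T-1}\Big(\frac rT\Big)^{\gamma-1}\zeta_{r+1}+o_P(T^{-1/2}).
\end{equation}
Given the network, $T$ times the variance of the main term tends in probability to $1/(\kappa(2\gamma-1))=1/(2\alpha-\kappa)$. Lindeberg's theorem, applied conditionally, proves (iii).\hfill$\square$

\section{APPLICATIONS}\label{sec:app}

\subsection{Learning on Uniformly Strongly Connected Networks}

For doubly stochastic weights, the two-agent barrier is attained whatever the topology. The missing information survives in an agent's past estimates, and can be recovered by the averaging device of Polyak and Juditsky~\cite{PJ}. That remedy requires a record kept outside the belief. The remedy of Theorem~\ref{thm:main} requires no change in the agents.

\begin{corollary}
Let $n\ge2$ identical agents use diffusion and adaptation on a deterministic, doubly stochastic, uniformly strongly connected chain. Then $v_{i,t}$ is worth $2-1/n$ agents, and $\frac1t\sum_{r\le t}v_{i,r}$ is worth $n-1/2$ agents.
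\end{corollary}

\begin{proof}
Here $w(t)=\one/n$, so $\alpha=I$, $\kappa=I/n$ and $\gamma=n$. The first claim is Theorem~\ref{thm:short}(iii). By Lemma~\ref{lem:conc}, the error in~\eqref{eq:recency} is also $o(T^{-1/2})$ in $L^1$. Averaging over time gives
\[
\frac1T\sum_{t\le T}v_{i,t}=\frac{n}{(n-1)IT}\sum_{r<T}\big(1-(r/T)^{n-1}\big)\zeta_{r+1}+o_P(T^{-1/2}).
\]
Since $\int_0^1(1-x^{n-1})^2dx=\frac{2(n-1)^2}{n(2n-1)}$, Lindeberg's theorem gives the limiting variance $2/((2n-1)I)$.
\end{proof}

\subsection{Learning with Random Link Failures}

Almost-sure learning in~\cite{PFT} uses the social powers of the expected chain. Accuracy depends on those of the realized chain: their randomness narrows the beliefs and worsens the estimates.

\begin{corollary}
Let the pairs $(A(t),B(t))$ be i.i.d.\ and independent of the signals, with $\E A(0)$ irreducible and the $b_{ii}(t)$ bounded away from zero. Then Theorem~\ref{thm:short}(iii) applies. Compared with the constant network $(\E A(0),\E B(0))$, the precision $\kappa$ of the beliefs is larger by $\sum_jI_j\Var w_j(0)$, and the precision $2\alpha-\kappa$ of the estimates is smaller by the same amount.
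\end{corollary}

\begin{proof}
Assumption II holds with the Perron vector $\pi$ of $\E A(0)$. Each edge of the expected graph appears with positive probability, and the diagonals are positive. So for some $N$, the product $A(N:0)$ is entrywise positive with positive probability. Thus $\E\tau(A(N:0))<1$, and the deadlocks are short. The vector $\varpi(t+1)$ has mean $\pi$ and is independent of $B(t)$. Hence $\E w^T(t)=\pi^T\E B(0)$, which is the weight vector of the constant network. The ergodic theorem gives $\alpha=\sum_jI_j\E w_j(0)$ and $\kappa=\sum_jI_j\E[w_j(0)^2]$.
\end{proof}

\section{CONCLUSIONS AND FUTURE DIRECTIONS}\label{sec:conc}

When identical agents estimate a real parameter by averaging their beliefs at meetings, the spacing of the meetings decides whether the size of the group matters. If each deadlock is a vanishing fraction of the elapsed time, the group is worth fewer than two agents. If it is any fixed fraction, the estimate that a large group forms at a meeting is worth a fixed fraction of its members.

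Several problems remain open.
\begin{enumerate}
\item \textbf{\textit{The Critical Window:}} For $\rho$ near $1$, the worth $n/V(\rho)$ is about $2n\sqrt{\rho-1}$. This suggests a crossover when $\rho-1$ is of order $n^{-2}$, but our iterated limit does not prove it.
\item \textbf{\textit{Incomplete Meetings:}} Our meetings end in asymptotic agreement. We do not know the worth of a group whose meetings consist of a single round on a sparse digraph.
\item \textbf{\textit{Collective Identifiability:}} We assumed that each agent can identify the state. For a vector parameter that only certain sets of agents can identify, as in~\cite{PFT}, long deadlocks also delay essential information, and the best spacing may be different.
\end{enumerate}

\section*{Appendix: Relevant Lemmas}

\begin{lemma}\label{lem:reg}
If $a_0>0$ and $[-2a_0,2a_0]\subset\Theta$, then~\eqref{eq:reg} holds for every network.
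\end{lemma}

\begin{proof}
The Bayesian update of a mixture is a mixture of Bayesian updates. By induction, $\mu_{i,t}$ is a finite mixture of densities $f$ on $\Theta$ with $|(\log f)'|,|(\log f)''|\le Ct$. By convexity it suffices to prove the bounds for one such $f$, with $t\int u^2f$ in place of $Q_t$.

Let $|u|\le a_0$ and $g=(\log f)'(u)$. If $x$ has the sign of $g$ and $a_0/2\le|x|\sqrt t\le a_0$, then $f(u+x)\ge cf(u)e^{a_0|g|/(2\sqrt t)}$. Integrating over these $x$ gives
\begin{equation}\label{eq:slope}
f(u)\le C\sqrt t\,e^{-a_0|g|/(2\sqrt t)}.
\end{equation}
This bounds both $f(u)$ and $|f'(u)|=|g|f(u)$ as required.

Now let $R^2=1+2t\int u^2f$. At least half the mass of $f$ lies in $|u|\le R/\sqrt t$, so some such $u$ has $f(u)\ge\sqrt t/(4R)$. At this point $|g|\le CR\sqrt t$. Indeed, this follows from~\eqref{eq:slope} if $|u|\le a_0$, and from $|g|\le Ct$ and $R>a_0\sqrt t$ otherwise. Taylor's theorem gives $\log f(0)\ge\log f(u)-|gu|-Ctu^2\ge\log\sqrt t-CR^2$.
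\end{proof}

The next lemma describes the rescaled beliefs over a window of time.

\begin{lemma}\label{lem:prod}
Suppose that Assumptions I and II hold. Fix $h\in\R$ and $\delta>0$, and let $T\to\infty$ with $\delta T\le s\le t\le T$.
\begin{enumerate}[(i)]
\item If $t-s=o(T)$, then $f_t(h)=A(t:s)f_s(h)+o_P(1)$.
\item If the deadlocks are short and $\liminf(t-s)/T>0$, then~\eqref{eq:exp} holds with $\log\Pi(h)=O_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=h/\sqrt T$ and $z_{j,r+1}=l_j(\omega_{j,r+1}|u)/m_{j,r}(\omega_{j,r+1})-1$. Suppressing $h$, the rule reads
\[
f_{r+1}=A(r)f_r+B(r)\diag(z_{r+1})f_r .
\]
Fix $M$, and replace $z_{r+1}$ by zero from the first time $r\ge s$ at which $Q_r>M$. By Lemma~\ref{lem:conc}, this alters the path before time $T$ with probability $O(1/M)$. So it suffices to treat the altered recursion, with constants that may depend on $M$, $h$ and $\delta$. Its solution is bounded by~\eqref{eq:reg}.

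We condition throughout on the whole network and on the past signals. While $Q_r\le M$, we have $v_{j,r}=O(T^{-1/2})$ and
\[
m_{j,r}(\omega_{j,r+1})=l_j(\omega_{j,r+1}|0)\big(1+v_{j,r}\xi_{j,r+1}+O(1/T)\big).
\]
Hence $z_{j,r+1}=O(T^{-1/2})$. It would have mean zero if the signal were drawn from $m_{j,r}$, which is within $O(T^{-1/2})$ of the true law. Its conditional mean is therefore $O(1/T)$. Unrolling the recursion and separating the martingale from the drift gives
\begin{equation}\label{eq:window}
\E\|f_r-A(r:r')f_{r'}\|_2^2\le C(r-r')/T\qquad(s\le r'\le r\le T).
\end{equation}
This proves (i).

For (ii), take $r'=\lfloor(1-\varepsilon)r\rfloor$ in~\eqref{eq:window}. Short deadlocks give $\E\osc(f_r)^2\le C\varepsilon+o(1)$ uniformly for $s+2\varepsilon T\le r\le T$. Since $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:osc}
\osc(f_t)=o_P(1),\qquad\frac1T\sum_{r=s}^{T}\E\osc(f_r)^2\to0 .
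\end{equation}
Let $\Pi_r=\prod_{q=s}^{r-1}(1+w^T(q)z_{q+1})$ and $\Pi(h)=\Pi_t$. Doob's inequality gives $\max_r|\log\Pi_r|=O_P(1)$. From $\bar f_{r+1}=\bar f_r+\sum_jw_j(r)z_{j,r+1}f_{j,r}$ we get
\[
\frac{\bar f_t}{\Pi_t}=\bar f_s+\sum_{r=s}^{t-1}\frac1{\Pi_r}\Big[\sum_jw_j(r)z_{j,r+1}(f_{j,r}-\bar f_r)+O\big(\osc(f_r)/T\big)\Big].
\]
Stop the sum when $1/\Pi_r$ first exceeds a large constant. Its terms then have conditional means $O(\osc(f_r)/T)$ and conditional variances $O(\osc(f_r)^2/T)$. By~\eqref{eq:osc}, the sum is $o_P(1)$, and the first part of~\eqref{eq:exp} follows.

For the second part, drop the time indices and evaluate $l_j$ and $l_j''=\partial_\theta^2l_j$ at $\theta=0$. Then $z_j(0)=-v_j\xi_j+O(1/T)$ and
\[
z_j(h)-z_j(0)=u\xi_j-uv_j\xi_j^2+\frac{u^2l_j''}{2l_j}+O(T^{-3/2}).
\]
So each step contributes to $\log(\Pi(h)/\Pi(0))$ the amount
\[
u\zeta-u\sum_jw_jv_j\xi_j^2+\frac{u^2}2\sum_jw_j\frac{l_j''}{l_j}-\frac{u^2\zeta^2}2+u\zeta\sum_jw_jv_j\xi_j+O(T^{-3/2}).
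\]
Every term after the first is $O(1/T)$, so replacing these terms by their conditional means changes the total by $O_P(T^{-1/2})$. The scores are independent and $\E[l_j''/l_j]=0$. The means therefore add up to $-u\sum_jI_jw_j(1-w_j)v_j-u^2\kappa_r/2$, as required.
\end{proof}

\begin{lemma}\label{lem:V}
The series in~\eqref{eq:V} satisfies~\eqref{eq:Vbounds}.
\end{lemma}

\begin{proof}
By induction, $W_k(y)=y\int e^{-a\eta y^2/2}\nu_k(da)$ for signed measures $\nu_k$ on $[0,1]$, where $\nu_0$ is the unit mass at $0$ and
\[
\int g\,d\nu_{k+1}=\lambda\int g(\sigma^2+\lambda^2a)\,\nu_k(da)-\lambda\eta\int g(\sigma^2+\lambda^2\eta^2a)\,\nu_k(da).
\]
The total mass of $\nu_k$ is $W_k'(0)=\lambda^k(1-\eta)^k$. Since $\lambda^2(1-\eta)^2=(1-\sigma)/(1+\sigma)$, the first derivatives contribute exactly $(1+\sigma)/(2\sigma)$ to $V(\rho)$. This is the lower bound.

Let $N_k$ be the supremum of $|\int g\,d\nu_k|$ over $1$-Lipschitz functions $g$ on $[0,1]$ with $g(1)=0$. Then $N_0=1$ and
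\[
N_{k+1}\le\lambda^3(1+\eta^3)N_k+\lambda^{k+1}\eta(1-\eta)^k .
\]
As $\lambda^2(1+\eta^3)\le(1-\sigma^2)(1+\sigma^2)\le1$, we get $N_k\le2\lambda^k$. Hence $|\int a^md\nu_k|\le(2m+1)\lambda^k$ for $m\ge1$, and this integral vanishes for $k=0$. The even derivatives of $W_k$ vanish at $0$, while
\[
\frac{W_k^{(2m+1)}(0)^2}{(2m+1)!}=\frac{(2m+1)!}{4^m\,m!^2}\,\eta^{2m}\Big(\int a^md\nu_k\Big)^2\le(2m+1)^3\eta^{2m}\lambda^{2k}.
\]
Since $\eta\le\min\{\sigma,1/2\}$ and $\sum_{k\ge1}\lambda^{2k}=\lambda^2/\sigma^2$, the terms with $k,m\ge1$ add up to at most $\lambda^2\sum_{m\ge1}(2m+1)^34^{1-m}<100/\rho$.
\end{proof}

\end{document}
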